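# Infinitely Many Periodic Solutions of Pinched Hamiltonian Systems without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**—A time-periodic Hamiltonian system in $\mathbb R^{2n}$ is shown to have infinitely many solutions of the given period, provided an explicit inequality links the pinching of the Hamiltonian, its radial growth and its variation in time. The Hamiltonian is either of order $\mu>2$ at infinity, or of order $1<\mu<2$ at the origin and convex there with curvature tending to infinity. It need not be even, and its leading term may depend on time. This covers small perturbations, of full order, of powers of convex increasing homogeneous functions of the actions, and Duffing oscillators with a small coupling of top degree. For $\mu>2$ and $n\ge2$, a homogeneous example shows that the inequality cannot be omitted.

**Keywords**—Critical point, Hamiltonian equation, Perturbation from symmetry, Convexity, Cohomological index.

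## 1. INTRODUCTION

The subject of this paper is the number of $T$-periodic solutions of

$$\dot x=J\nabla H(t,x),\qquad x\in\mathbb R^{2n},\qquad H(t+T,x)=H(t,x). \tag{1}$$

Ioffe and Schwartzman [1, Theorem 7] treat coercive subquadratic Hamiltonians which are convex at infinity and *even*. They bound the number of solutions from below by an index that grows with the curvature of $H$ at the origin. For superquadratic $H$ *independent of $t$*, Rabinowitz [2] found an unbounded sequence of solutions. Both results rest on a group action. For $n=1$, planar arguments such as the Poincaré–Birkhoff theorem can be used instead [3–5]. We ask what can replace the group when $n\ge2$.

The classical answer is perturbation from symmetry, developed for these systems by Bahri and Berestycki [6,7] and refined in [8,9]. It compares the perturbation with the gaps between the critical values of a symmetric problem. For $H=|x|^\mu$, $\mu>2$, the gaps at amplitude $r$ are of order $r^2$. The method therefore stops at perturbations of quadratic growth, however large $\mu$ is. Higher-dimensional twist theorems apply to weakly coupled oscillators [10]. We know of no earlier result allowing an arbitrary small time-dependent perturbation of the same order as $H$.

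Theorems 1 and 2 allow this, at infinity and at the origin respectively. Here is a special case. Let $H=G^{\mu/2}$, where $G(t,\cdot)$ is positively homogeneous of degree two, $G$ is $C^2$ for $x\ne0$, and $\alpha|x|^2\le G\le\beta|x|^2$ with $\alpha>0$. Suppose that

$$\frac\beta\alpha\,\exp\Big(\frac12\int_0^T\max_{|x|=1}\frac{|\partial_tG|}{G}\,dt\Big)<1+\frac1n. \tag{2}$$

Then (1) has infinitely many $T$-periodic solutions for every $\mu>2$. The same holds for $1<\mu<2$ if $D_x^2G$ is positive definite.

Theorems 3 and 4 treat principal parts which are convex in the actions and may be far from round. In Theorem 5 we construct, for $n\ge 2$, a smooth $G$ violating (2) for which every large solution is unbounded whenever $\mu>2$. Thus some quantitative hypothesis is necessary. We do not determine the best constant in (2), and we do not cover an arbitrary convex principal part.

The proof adds one degree of freedom, which creates an exact circle symmetry. The price is a truncation of $H$, and with it spurious solutions. We separate true solutions from spurious ones by the rate of change of a minimax value under rescaling. The Morse index then shows that new solutions keep appearing.

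Several ingredients are known. The lifted functional is that of Fortune [11]. Lemma 4 is a weighted Galerkin form of a property of the Clifford torus used by Biran, Entov and Polterovich [12]; minimax values on weighted projective spaces are studied in [13]. Differentiation of a minimax value is Struwe's device [14]. The example uses the focusing maps of Cant [15] and Eliashberg, Kim and Polterovich [16], together with an idea from Fermi acceleration [17].

## 2. PRELIMINARIES

We identify $\mathbb R^{2n}$ with $\mathbb C^n$ and $J$ with multiplication by $i$. The real inner product is $(x\mid y)$, and $\nabla$, $D^2$ refer to the space variable. The *actions* are $I_j(x)=\pi|x_j|^2$.

Fix $\mu>1$, $\mu\ne2$, and positive integers $m_1,\dots,m_n$. Put

$$\nu=\frac\mu2,\qquad N(x)=\sum_{j=1}^nm_jI_j(x),\qquad R=1+\sum_{j=1}^nm_j.$$

An inequality holds *asymptotically* if it holds for all $t$ and all large $|x|$ when $\mu>2$, and for all $t$ and all small $|x|$ when $\mu<2$. Our hypotheses on the $T$-periodic function $H$ are as follows.

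**(A₁)** If $\mu>2$, then $H$ is $C^2$. If $\mu<2$, then $H$ is $C^1$ and, for every $\Lambda$, the function $H(t,x)-\Lambda|x|^2/2$ is convex in $x$ on a ball about $0$ independent of $t$.

**(A₂)** For some $\kappa\in(0,1]$, asymptotically

$$\frac{(x\mid\nabla H)-2H}{\mu-2}\ge\kappa H.$$

**(A₃)** Asymptotically $|\partial_tH|\le v(t)H$, where $V=\int_0^Tv\,dt<\infty$.

**(A₄)** For some $a,b>0$, asymptotically $H\ge aN^\nu$, and $H(t,x)\le br^\nu$ whenever $I_1(x)=\dots=I_n(x)=r$.

**(A₅)** $b\,e^{V/2}<\kappa\,aR^\nu$.

For $\mu>2$, (A₂) is the Ambrosetti–Rabinowitz condition. A function positively homogeneous of degree $\mu$ satisfies it with $\kappa=1$. Rescaling time preserves the hypotheses, so we take $T=1$ in all proofs.

Finally, set

$$B=\{N<R\},\qquad \mathbb T=\{I_1=\dots=I_n=1\}\subset B.$$

## 3. THE LIFTED PROBLEM

Write $w=(w_0,\dots,w_n)\in\mathbb C^{n+1}$, and put $m_0=1$ and $M(w)=\sum_{j=0}^nm_jI_j(w)$. The flow of $M$ is the circle action $w_j\mapsto e^{2\pi im_j\varphi}w_j$, and "invariant" refers to this action.

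Let $\mathcal F$ be the class of invariant functions $F(t,w)$ which are 1-periodic in $t$, smooth for $w\neq0$ and positively homogeneous of degree two in $w$.

For $w_0\ne0$ define $y(w)\in B$ by

$$y_j(w)=\Big(\frac R{M(w)}\Big)^{1/2}\Big(\frac{\bar w_0}{|w_0|}\Big)^{m_j}w_j,\qquad 1\le j\le n.$$

Let $G(t,y)$ be smooth, 1-periodic in $t$ and constant for $y$ outside a compact subset of $B$. Its *lift* is

$$\tilde G(t,w)=R^{-1}M(w)\,G(t,y(w)).$$

This is a constant multiple of $M$ in a conical neighborhood of $\{w_0=0\}$, so it extends to an element of $\mathcal F$.

**LEMMA 1.** *Let $w(t)$ solve $\dot w=i\nabla(\tilde G+\eta M)$ with $M(w)=R$ and $\eta\in\mathbb R$. Then either $w_0\equiv0$, or $w_0$ never vanishes and $y(w(t))$ solves $\dot y=i\nabla G$.*

*Moreover, at points where $M(w)=R$ and $N(y(w))\le1$,*

$$D^2\tilde G[\xi,\xi]=D^2G[\xi^*,\xi^*]+O\big((|G|+|\nabla G|)|\xi|^2\big),\qquad |\xi^*|^2=\sum_{j\ge1}|\xi_j|^2+O(|y||\xi|^2). \tag{3}$$

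*Here $\xi^*=Dy(w)\xi$, and the constants depend only on the $m_j$.*

PROOF. The set $\{w_0=0\}$ is preserved by the flow because of the form of $\tilde G$ near it. On its complement in $\{M=R\}$, write $w_0=|w_0|e^{2\pi i\varphi}$ and $w_j=e^{2\pi im_j\varphi}y_j$. Then

$$\tfrac12(iw\mid dw)=R\,d\varphi+\tfrac12(iy\mid dy).$$

So $y$ pulls the symplectic form of $B$ back to the restriction of that of $\mathbb C^{n+1}$. Also $\tilde G=G\circ y$ on this level, and hence solutions project to solutions. Formula (3) is the chain rule, applied where $I_0=R-N(y)\ge1$. ∎

Let $E_L$ be the space of loops $w(t)=\sum_{|l|\le L}\hat w_le^{2\pi ilt}$ in $\mathbb C^{n+1}$. The circle acts on it pointwise. For $F\in\mathcal F$ set

$$A(w)=\pi\sum_l l|\hat w_l|^2,\qquad \Phi_F(w)=A(w)-\int_0^1F(t,w)\,dt,$$

and regard $\Phi_F$ as an invariant $C^1$ function on the sphere

$$S_L=\Big\{w\in E_L:\int_0^1M(w)\,dt=R\Big\}.$$

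It is smooth on the open set $O_L$ of loops without zeros. Let $P_L$ be the $L^2$-projection onto $E_L$. A critical point satisfies

$$-i\dot w=P_L\nabla F(t,w)+\eta\nabla M(w),\qquad \Phi_F(w)=R\eta. \tag{4}$$

The second relation follows from the first by homogeneity.

**LEMMA 2.** *Let $F_\tau\in\mathcal F$ be a smooth family on a compact interval. Let $w^L\in S_L$, $L\to\infty$, be critical points of $\Phi_{F_{\tau_L}}$ with bounded values. Then, along a subsequence, $\tau_L\to\tau$, $\eta_L\to\eta$ and $w^L\to w$ uniformly, where*

$$\dot w=i\nabla(F_\tau+\eta M),\qquad M(w(t))\equiv R.$$

PROOF. By (4), the $w^L$ are bounded in $H^1$, and we can pass to the limit in the equation. Since $F_\tau$ is invariant, $M$ is a first integral of the limit equation. Its mean along $w$ is $R$. ∎

In particular, for large $L$ all critical points with values in a given bounded set lie in $O_L$, uniformly in $\tau$.

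## 4. MINIMAX TECHNIQUES

Let $u$ generate $H^2(BS^1;\mathbb Q)$ and put $d=(n+1)L$. On the sphere of an invariant complex subspace of $E_L$, the equivariant class $u^d$ is nonzero exactly when the complex dimension of the subspace exceeds $d$ [18]. For an invariant $C^1$ function $\Phi$ on $S_L$ define

$$\gamma(\Phi)=\inf\{c:\ u^d\ne0\text{ on }\{\Phi\le c\}\},\qquad c_L(F)=-\gamma(\Phi_F).$$

The function $\gamma$ is monotone and commutes with the addition of constants.

The set $\{A<0\}$ maps equivariantly to the sphere of the modes $l<0$, and $\{A\le0\}$ contains the sphere of the modes $l\le0$. Hence $c_L(0)=0$, and $|c_L(F)|\le\max_{M=R}|F|$.

**DEFINITION 1.** *A critical point of $\Phi$ at level $\gamma(\Phi)$, near which $\Phi$ is smooth, is essential if its Morse index and nullity satisfy $\operatorname{ind}\le2d\le\operatorname{ind}+\operatorname{nul}$.*

These inequalities are preserved under $C^2$ limits.

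**LEMMA 3.** *Let $F_\tau$ be as in Lemma 2, and let $L$ be large. Then each $\Phi_{F_\tau}$ has an essential point. If $\frac d{d\tau}c_L(F_\tau)$ exists at an interior point $\tau$ and is less than $\sigma$, then some essential point satisfies*

$$\int_0^1\partial_\tau F_\tau(t,w)\,dt\le\sigma.$$

PROOF. The first assertion holds for any invariant $C^1$ function which is smooth near its critical set at level $\gamma$ (cf. [19]). Indeed, invariant functions with nondegenerate critical orbits are dense among smooth invariant functions [20]. We approximate by such functions in $C^1$, and in $C^2$ near that critical set.

All isotropy groups are finite. So a nondegenerate orbit of index $k$ contributes to the relative rational equivariant cohomology of sublevel sets only in degree $k$. The exact sequence of the pair then gives an orbit of index $2d$ at the level where $u^d$ becomes nonzero. A limit of points on such orbits is essential.

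For the second assertion, put $\Phi=\Phi_{F_\tau}$ and $\psi(w)=\int_0^1\partial_\tau F_\tau\,dt$. Suppose that $\psi>\sigma$ on the compact set $K$ of essential points. Choose a smooth invariant function $p$ which vanishes near $K$ and satisfies $\psi+p\ge\sigma$ on $S_L$.

As $\varepsilon\to0$, the essential points of $\Phi+\varepsilon p$ accumulate only in $K$. Hence, for small $\varepsilon$, the number $\gamma(\Phi+\varepsilon p)$ is a critical value of $\Phi|_{O_L}$. By continuity and Sard's theorem it equals $\gamma(\Phi)$. For $\varepsilon>0$ we have, uniformly on $S_L$,

$$\Phi_{F_{\tau+\varepsilon}}\le\Phi+\varepsilon p-\varepsilon\sigma+o(\varepsilon).$$

Thus $c_L(F_{\tau+\varepsilon})\ge c_L(F_\tau)+\varepsilon\sigma+o(\varepsilon)$, a contradiction. ∎

At a solution of (4) in $O_L$, the Hessian of $\Phi_F$ is the restriction to a hyperplane of $E_L$ of the form

$$q(\xi)=2A(\xi)-\int_0^1D^2(F+\eta M)(t,w)[\xi,\xi]\,dt.$$

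For $k\in\mathbb R^{n+1}$ and $L>\max|k_j|$, we compare it with

$$q_k(\xi)=2\pi\sum_{j,l}(l-k_j)|\hat\xi_{j,l}|^2.$$

The negative and the nonpositive spaces of $q_k$ both have real dimension between $2d+2\sum k_j$ and $2d+2\sum k_j+2(n+1)$. At an essential point it follows that

$$q\ge q_k\ \Rightarrow\ \sum_jk_j\ge-(n+1),\qquad\quad q\le q_k\ \Rightarrow\ \sum_jk_j\le1. \tag{5}$$

In the next lemma $\mathbf 1=(1,\dots,1)$. Its point is that the error term does not depend on $h$.

**LEMMA 4.** *Let $F=h(I_0,\dots,I_n)$, where $h$ is smooth, convex and positively homogeneous of degree one on $\{\sum m_jI_j>0\}$. Then*

$$\limsup_{L\to\infty}c_L(F)\le h(\mathbf 1)+2(n+1).$$

*If $h$ is linear, then also $c_L(F)\ge h(\mathbf 1)$ for large $L$.*

PROOF. Suppose first that $h=\sum\omega_jI_j$. Put $k_j=\omega_j-m_jh(\mathbf 1)/R$, so that $\sum k_j=0$. The modes with $l\le k_j$ span a subspace of complex dimension $\sum(L+1+\lfloor k_j\rfloor)>d$. On its intersection with $S_L$ we have $\Phi_F=\frac12q_k-h(\mathbf 1)\le-h(\mathbf 1)$. This proves the lower bound.

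For the upper bound, take essential points $w^L$ along a subsequence realizing the upper limit, and apply Lemma 2. The limit is

$$w_j(t)=e^{2\pi ik_jt}w_j(0),\qquad k_j=\partial_jh(I(w))+m_j\eta,$$

and $k_j\in\mathbb Z$ if $w_j\ne0$. There is a $D\geq 0$ such that, for any $\varepsilon\in(0,1)$ and large $L$, the form $q$ at $w^L$ is at least $\sum_jq^j(\xi_j)$, where

$$q^j(\xi_j)=2A(\xi_j)-\int_0^1\big[2\pi(k_j+\varepsilon)|\xi_j|^2+D\,(w_j\mid\xi_j)^2\big]dt.$$

We claim that, for small $\varepsilon$ and large $L$, the form $q^j$ is positive definite on a subspace of real dimension at least $2(L-k_j-1)$. If $w_j=0$, take the modes $l>k_j+1$.

If $w_j\neq0$, write $\xi_j=\zeta w_j/|w_j|$, where $\zeta$ has Fourier coefficients $\zeta_l$ and $\zeta_0=0$. With $D'=D|w_j|^2/4\pi$,

$$\frac{q^j}{2\pi}=\sum_l(l-\varepsilon)|\zeta_l|^2-D'\sum_{l\ge1}|\zeta_l+\bar\zeta_{-l}|^2.$$

Let $\zeta_l$ be free for $1\le l\le L-k_j$. Set $\zeta_{-l}=-\theta\bar\zeta_l$ for $1\le l\le D'+1$, and $\zeta_{-l}=0$ for larger $l$. For large $L$, the resulting $\xi_j$ has only modes in $[-L,L]$.

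For $l>D'+1$ the coefficient of $|\zeta_l|^2$ is $l-\varepsilon-D'>0$. For the other $l$ it is at least $1-\theta^2-D'(1-\theta)^2-2\varepsilon$. This is positive if we choose $\theta<1$ close to $1$ and then $\varepsilon$ small. The claim follows.

Consequently the nonpositive space of $q$ has dimension at most $2\sum(L+2+k_j)$. This number is at least $2d$, so $\sum k_j\ge-2(n+1)$. Therefore

$$\lim c_L(F)=-R\eta\le\sum_j\partial_jh(I(w))+2(n+1)\le h(\mathbf 1)+2(n+1).$$

The last inequality follows from convexity and homogeneity. ∎

We now return to $\mathbb C^n$. Inequalities for $D^2G$ below are understood in the sense of distributions.

**PROPOSITION 1.** *There are $C,\rho_0>0$, depending only on $m_1,\dots,m_n$, with the following property. Let $G(\tau,t,y)$ be $C^1$ for $\tau$ near $[\tau_1,\tau_2]$, be 1-periodic in $t$, and depend on $\tau$ alone for $y$ outside a compact subset of $B$. Suppose that $\lambda\ge0$ and that, for $\tau_1\le\tau\le\tau_2$,*

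$$G\ge\lambda\big(N-\tfrac12\big)\ \text{ on }B,\qquad G\le U\ \text{ on }\mathbb T. \tag{6}$$

*Then there are $\tau\in[\tau_1,\tau_2]$ and a 1-periodic solution of $\dot y=i\nabla G(\tau,t,y)$ with*

$$\int_0^1\partial_\tau G(\tau,t,y(t))\,dt\le\frac{U+C}{\tau_2-\tau_1}. \tag{7}$$

*If $\max|y|<\rho_0$, this solution also has the following properties for every $\Lambda\ge0$.*

(a) *If $|G|+|\nabla G|\le\Lambda$ and $D^2G\le\Lambda$ near the curve $\{(\tau,t,y(t))\}$, then $\lambda\le C(1+\Lambda)$.*

(b) *If $|G|+|\nabla G|\le1$ and $D^2G\ge\Lambda$ near this curve, then $\Lambda\le C(1+U)$.*

PROOF. Assume first that $G$ is smooth, but allow an additive error $1$ in each inequality of (6). Let $F_\tau$ be the lift of $G(\tau,\cdot,\cdot)$.

The function $\lambda(N-\frac12)-1$ lifts to a linear function of the actions whose value at $\mathbf 1$ is at least $\lambda/2-1$. On $\{M=R\}$ the actions $I_0,\dots,I_n$ are all equal only over $\mathbb T$. By compactness, for large $D$ and all $\tau$,

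$$F_\tau\le(U+2)\frac MR+\frac DM\sum_{j=1}^n(I_j-I_0)^2.$$

The right side is convex in the actions. Lemma 4 therefore gives, for large $L$ and all $\tau$,

$$\lambda/2-1\le c_L(F_\tau)\le U+2n+5. \tag{8}$$

The function $\tau\mapsto c_L(F_\tau)$ is Lipschitz. By (8), its derivative at some interior point $\tau_L$ is less than $\sigma=(U+2n+7)/(\tau_2-\tau_1)$. Take the essential point $w^L$ given by Lemma 3, and its limit $w$ given by Lemma 2.

If $w_0\equiv0$, let $y$ be a fixed constant outside $B$. Then (7) holds, and (a), (b) are vacuous for small $\rho_0$. Otherwise $y=y(w)$ is a periodic solution satisfying (7), by Lemma 1.

Put $c=c_L(F_{\tau_L})=-R\eta_L$. Since $D^2\tilde G$ is homogeneous of degree zero, the bounds given by (3) apply along $w^L$ for large $L$. Below, $C_1$ depends only on the $m_j$.

In case (a) we get $q\ge q_k$ with $k_j=m_j\eta_L+C_1\Lambda$. By (5), $c\le(n+1)(1+C_1\Lambda)$, and (8) gives (a).

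In case (b) we get $q\le q_k$ with

$$\sum_jk_j=-c+\frac{n\Lambda}{2\pi}-C_1(1+\rho_0\Lambda).$$

If $C_1\rho_0\le1/4\pi$, then (5) and (8) give (b).

For $G$ of class $C^1$, apply the above to mollifications of $G$. A subsequence of the resulting pairs $(\tau,y)$ converges uniformly to a pair satisfying the equation and (7). If the limit satisfies the hypothesis of (a) or (b), then so do the approximating pairs, for their mollified Hamiltonians. The conclusions follow. ∎

## 5. MULTIPLICITY THEOREMS: THE GENERAL CASE

**THEOREM 1.** *Assume (A₁)–(A₅) with $\mu>2$. Then (1) has a sequence of $T$-periodic solutions with $\max|x_k|\to\infty$.*

*If also $D^2H=O(|x|^{\mu-2})$ at infinity, there is a $K_0$ such that, for every large $r$, some $T$-periodic solution satisfies $r\le\max|x|\le K_0r$.*

**THEOREM 2.** *Assume (A₁)–(A₅) with $1<\mu<2$. Then (1) has a sequence of nonzero $T$-periodic solutions converging uniformly to $0$.*

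PROOF OF THEOREMS 1 AND 2. By (A₅) we can choose $E<E'<aR^\nu$ and $K>1$ with

$$\frac{bK}{K-1}<\kappa Ee^{-V/2}. \tag{9}$$

Let $\chi$ be smooth, concave and nondecreasing, with $\chi(h)=h$ for $h\le E$ and $\chi$ constant on $[E',\infty)$. Then $\min(h,E)\le\chi(h)\le h$ and $h\chi'(h)\le\chi(h)$.

For large $\tau$ put $s=\tau^{1/(\nu-1)}$. This is large if $\mu>2$ and small if $\mu<2$. For $y\in B$ set

$$x=\sqrt s\,y,\qquad h=s^{-\nu}H(t,x),\qquad G(\tau,t,y)=\tau\chi(h).$$

By (A₄), $G=\tau\chi(E')$ near $\partial B$, and we extend it by this value.

We apply Proposition 1 on $[\tau_1,K\tau_1]$ with $\tau_1$ large. On $\mathbb T$ we have $G\le U:=bK\tau_1$. Where $N\ge\frac14$ we have $G\ge\tau\min(4^{-\nu}a,E)$, and $G\ge-1$ everywhere. Thus (6) holds with $\lambda=\delta\tau_1$ for a fixed $\delta>0$. By (7) and (9), we obtain $\tau$ and a periodic solution $y$ with

$$\int_0^1\partial_\tau G\,dt<\kappa Ee^{-V/2}. \tag{10}$$

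This solution lies in $B$, since the solutions meeting the complement of $B$ are constant and have $\partial_\tau G\ge E$. The corresponding curve $x(t)$ satisfies

$$\dot x=\chi'(h)\,i\nabla H(t,x),\qquad \frac d{dt}H(t,x(t))=\partial_tH(t,x(t)).$$

We claim that $h<E$ along it. Suppose that $h\ge E$ at some time. By (A₃) and continuation, $h\ge Ee^{-V}$ at all times, and $x(t)$ stays in the region where the asymptotic inequalities hold. The periodic function $\log h$ then has total variation at most $V$, so in fact $h\ge Ee^{-V/2}$. By (A₂),

$$\partial_\tau G=\chi(h)+\chi'(h)\,s^{-\nu}\,\frac{(x\mid\nabla H)-\mu H}{\mu-2}\ \ge\ \chi(h)-(1-\kappa)h\chi'(h)\ \ge\ \kappa Ee^{-V/2}.$$

This contradicts (10), and the claim is proved.

Hence $x$ solves (1), and $G=s^{-1}H(t,\sqrt s\,y)$ near the solution. In particular $D^2G=D^2H$ there.

Let $\mu>2$. If these solutions remained bounded along a sequence $\tau_1\to\infty$, then $\max|y|\to0$ and (a) would apply with a fixed $\Lambda$. This is impossible, because $\lambda=\delta\tau_1\to\infty$.

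Suppose in addition that $D^2H=O(|x|^{\mu-2})$. Then either $\max|y|\ge\rho_0$, or (a) applies with $\Lambda=O(1+\max|x|^{\mu-2})$. In both cases $\max|x|^{\mu-2}\ge\delta'\tau_1$ for a fixed $\delta'>0$. Since $y\in B$, we also have $\max|x|^{\mu-2}=O(\tau_1)$. Theorem 1 follows.

Let $\mu<2$. Then $\max|x|=O(\sqrt s)\to0$ as $\tau_1\to\infty$. By (A₄), $H$ and $\nabla H$ vanish at $x=0$. If $x\equiv0$, then (A₁) would allow us to apply (b) with every $\Lambda$, which is absurd. This proves Theorem 2. ∎

To obtain the statement in the Introduction, take all $m_j=1$, so that $R=n+1$. Then $\kappa=1$, $a=(\alpha/\pi)^\nu$, $b=(n\beta/\pi)^\nu$, and $V$ is $\nu$ times the integral in (2). With these values (A₅) is exactly (2).

For $1<\mu<2$ and positive definite $D^2G$, the function $\sqrt G$ is convex. This gives $D^2H\ge\nu(\mu-1)G^{\nu-1}D^2G$, and hence (A₁).

## 6. MULTIPLICITY THEOREMS: THE CASE OF A CONVEX PRINCIPAL PART

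When the principal part is convex in the actions, the weights can always be chosen so that (A₅) holds.

**THEOREM 3.** *Let $g$ be continuous, convex and positively homogeneous of degree one on $[0,\infty)^n$, and strictly increasing in each variable. Put $H_0=g(I_1,\dots,I_n)^{\mu/2}$. There is an $\varepsilon>0$, depending only on $g,\mu,T$, with the following property. If $H$ satisfies (A₁) and asymptotically*

$$|H-H_0|+|(x\mid\nabla H)-\mu H|+|\partial_tH|\le\varepsilon|x|^\mu, \tag{11}$$

*then the conclusion of Theorem 1 holds when $\mu>2$, and that of Theorem 2 holds when $1<\mu<2$.*

PROOF. Let $\omega$ be a subgradient of $g$ at $\mathbf 1$. Then $g(I)\ge\sum\omega_jI_j$, $g(\mathbf 1)=\sum\omega_j$ and $\omega_*=\min\omega_j>0$.

Given $\delta>0$, Dirichlet's approximation theorem provides $k>0$ and positive integers $m_j$ with $|m_j-k\omega_j|\le\delta$. For these weights,

$$N\le(k+\delta/\omega_*)\,g(I),\qquad R\ge kg(\mathbf 1)+1-n\delta.$$

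So $H_0$ satisfies (A₄) with $a=(k+\delta/\omega_*)^{-\nu}$ and $b=g(\mathbf 1)^\nu$. Moreover $b<aR^\nu$ as soon as $\delta\,(n+g(\mathbf 1)/\omega_*)<1$.

Fix such weights. Under (11), the constants $a,b$ change by $O(\varepsilon)$, while $\kappa=1-O(\varepsilon)$ and $V=O(\varepsilon)$. Hence (A₅) holds for small $\varepsilon$. ∎

After a linear symplectic change of variables, Theorem 3 applies to $H_0=Q^{\mu/2}$ for any positive definite quadratic form $Q$. For $\mu>2$ it thus allows every $C^2$ perturbation $P$ such that $P$, $(x\mid\nabla P)$ and $\partial_tP$ are $o(|x|^\mu)$.

**THEOREM 4.** *Let $\beta>2$ and $\alpha_1,\dots,\alpha_n,T>0$. There is an $\varepsilon>0$ with the following property. Let $W(t,u)$ be $C^2$ and $T$-periodic in $t$, and suppose that*

$$|W|+|u||\nabla W|+|\partial_tW|\le\varepsilon|u|^\beta\quad\text{for large }|u|.$$

*Then the system*

$$\ddot u_j+\alpha_j|u_j|^{\beta-2}u_j+\partial_{u_j}W(t,u)=0,\qquad j=1,\dots,n,$$

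*has an unbounded sequence of $T$-periodic solutions.*

PROOF. The Hamiltonian is $H=\sum e_j+W$, with $e_j=p_j^2/2+\alpha_j|u_j|^\beta/\beta$. The dilation

$$(u_j,p_j)\mapsto\big(s^{2/(\beta+2)}u_j,\ s^{\beta/(\beta+2)}p_j\big)$$

multiplies area by $s$ and $e_j$ by $s^\nu$, where $\nu=2\beta/(\beta+2)>1$. So the value of $e_j$ on a level curve is $c_j$ times the $\nu$th power of the enclosed area, for some $c_j>0$.

Approximate $e_j$, with relative error at most $\varepsilon$, by a function with the same scaling which is smooth off the origin. Its action-angle variables give a symplectic coordinate $x_j$ on the punctured plane. In this coordinate the dilation is $x_j\mapsto\sqrt s\,x_j$, and $e_j=(1+O(\varepsilon))c_jI_j^\nu$.

Corresponding level curves enclose equal areas. By Moser's argument [21], we can therefore alter the coordinate in a disk so that it becomes a smooth symplectic diffeomorphism of the whole plane. The field $x_j/2$ then differs from the generator of the dilation by a field compactly supported in the $j$th plane.

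Take $\mu=2\nu$ and $g=(\sum c_jI_j^\nu)^{1/\nu}$. The left side of (11) is at most $C\varepsilon|x|^\mu+o(|x|^\mu)$, with $C$ independent of $\varepsilon$ and $W$. So Theorem 3 applies for small $\varepsilon$. Finally, along periodic solutions a bound on $u$ gives a bound on $\ddot u$ and hence on $\dot u$. The sequence is therefore unbounded in $u$. ∎

For example, $\ddot u_j+u_j^3+\partial_{u_j}W=0$ is covered for every polynomial $W$ of degree at most four with periodic $C^2$ coefficients, provided the quartic coefficients are small in $C^1$.

## 7. NECESSITY OF A QUANTITATIVE REQUIREMENT

**THEOREM 5.** *For $n\ge2$ there is a $T$-periodic function $G(t,x)$, smooth and positive for $x\ne0$ and positively homogeneous of degree two, with the following property. For every $\mu>2$ and $H=G^{\mu/2}$, each solution of (1) with $|x(0)|$ sufficiently large grows exponentially as $t\to+\infty$ or as $t\to-\infty$.*

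This $H$ satisfies (A₁)–(A₄) with $\kappa=1$, yet its periodic solutions of all periods lie in one ball. It is not claimed to be convex.

PROOF. In this proof "homogeneous" means smooth off the origin and positively homogeneous of degree two. Let $Q=\sum\omega_jI_j$ with rationally independent $\omega_j>0$, and let $\rho(x)=|x_1|^2/|x|^2$. Write $e_1,e_2$ for the first two basis vectors of $\mathbb C^n$.

*Step 1: a focusing map* (cf. [15]). Let $\psi_t$ be the flow of $-|x|\operatorname{Im}x_1$. Along it,

$$\frac d{dt}|x|=\operatorname{Re}x_1,\qquad \frac d{dt}\operatorname{Re}x_1=|x|+\frac{(\operatorname{Im}x_1)^2}{|x|}.$$

So the nonnegative functions $r_\pm=|x|\pm\operatorname{Re}x_1$ satisfy $\dot r_+\ge r_+$ and $\dot r_-\le-r_-$.

Take a smooth unitary path $U_\sigma$ with $U_0=\mathrm{Id}$ and $U_1e_2=-e_1$. For large $S$ put

$$\Psi_\sigma=\psi_{\sigma S}\circ U_\sigma,\qquad Q'=Q\circ\Psi_1,\qquad \rho'=\rho\circ\Psi_1.$$

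There is a $c>0$, independent of $S$, such that $r_+(U_1x)\ge c|x|$ on $\mathcal C=\{\rho\ge\frac15\}$ and $r_-(\Psi_1x)\ge c|\Psi_1x|$ on $\mathcal C'=\{\rho'\le\frac45\}$. For large $S$ the differential inequalities therefore give

$$\rho'>\tfrac45\ \text{ and }\ Q'\ge8Q\ \text{ on }\mathcal C,\qquad Q\ge8Q'\ \text{ on }\mathcal C'.$$

In particular the two cones are disjoint.

*Step 2: the Hamiltonian.* Let $P>0$ be homogeneous, equal to $Q$ on $\mathcal C$ and to $Q'$ on $\mathcal C'$. Choose $\delta>0$ with $8\delta P\le\min(Q,Q')$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac35,\infty)$. Set

$$F=\delta P+\varphi(\rho)Q+\varphi(1-\rho')Q'.$$

Then $F$ is a function of $I$ on $\mathcal C$ and a function of $I\circ\Psi_1$ on $\mathcal C'$. Moreover

$$\begin{aligned}F&\ge Q\ \text{ if }\rho\ge\tfrac35,&\qquad F&\le Q/4\ \text{ if }\rho\le\tfrac12,\\ F&\ge Q'\ \text{ if }\rho'\le\tfrac25,&\qquad F&\le Q'/4\ \text{ if }\rho'\ge\tfrac12.\end{aligned} \tag{12}$$

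On the three successive thirds of the period, let $G$ pass

1. from $Q$ to $F$ by convex combinations;
2. from $F$ to $Q'$ by convex combinations;
3. from $Q'$ to $Q$ through the functions $Q\circ\Psi_\sigma$.

In each stage the parameter is smooth, monotone and constant near the endpoints.

Along solutions $\frac d{dt}G=\partial_tG$. So solutions are global, and $|x|$ changes by a bounded factor over a period. If $G=(1-\sigma)G_0+\sigma G_1$ and $k=G_1/G_0$, then

$$\partial_\sigma\log G=\frac{k-1}{1+\sigma(k-1)}.$$

This increases with $k$, and for constant $k$ its integral over $[0,1]$ is $\log k$. Hence in each of the first two stages, $G(t,x(t))$ is multiplied by a factor between the extreme values of $G_1/G_0$ on the trajectory.

In stage 1, $\rho$ is a first integral where $\rho>\frac15$. So it is either constant or stays at most $\frac15$. Likewise, in stage 2, $\rho'$ is either constant or stays at least $\frac45$.

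*Step 3: averaging.* In stage 3 the curve $z=\Psi_\sigma(x)$ satisfies

$$\dot z=\ell(t)\,i\nabla Q(z)+i\nabla K(t,z),\qquad \ell=\nu Q(z)^{\nu-1},$$

where $K$ is the homogeneous Hamiltonian generating $\Psi_{\sigma(t)}$. Here $|\dot\ell|\le C\ell$, and $\ell\to\infty$ as $|x(0)|\to\infty$. Regarding $\ell$ as given, we may normalize $|z(\frac23)|=1$.

We have $\dot I_j=-(\nabla K\mid i\nabla I_j)$. This function has mean zero on each orbit of the standard torus action. By the Kronecker–Weyl theorem, its averages over $Q$-trajectories of a suitable length $S'$ are uniformly less than a given $\varepsilon$ in absolute value.

Divide stage 3 into intervals on which $\int\ell\,dt=S'$, and a remainder. All have length $o(1)$. On each of them $\ell$ varies by a factor $1+o(1)$. By variation of constants, $z$ is within $o(1)$ of a $Q$-trajectory run at speed $\ell$. Summing, we see that $I_j(z)$ changes by at most $\varepsilon+o(1)$. Thus

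$$I(x(1))=I\big(\Psi_1x(\tfrac23)\big)+o(|x(0)|^2). \tag{13}$$

*Step 4: conclusion.* Let $|x(0)|$ be large.

Suppose $\rho(x(0))>\frac15$. Then $x(\frac13)\in\mathcal C$, so $\rho'\ge\frac45$ throughout stage 2. By (13), $\rho(x(1))\ge\frac35$. If already $\rho(x(0))\ge\frac35$, then by (12) the factors in the first two stages are at least $1$ and $4$. By (13), $Q(x(1))\ge2Q(x(0))$.

Suppose $\rho(x(1))\le\frac15$. By the preceding case, $\rho\le\frac15$ throughout stage 1. By (13), $\rho'\le\frac25$ throughout stage 2. The two factors are now at most $\frac14$ and $1$, so $Q(x(0))\ge2Q(x(1))$.

These statements apply to every period. If $\rho(x(0))>\frac15$, then $Q$ at least doubles over each period after the first. Otherwise it at least doubles over each period in backward time. ∎
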